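# The best possible upper bound on the number of undetectable errors of bounded weight for binary linear codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among binary linear codes of dimension $k$ and minimum distance at least 2, which have the most codewords of weight at most $j$? For even $j$ the single parity check code is known to give the maximum. We show that for odd $j\ge3$ it does so if and only if $k\le 2j-3$. This corrects a step in a note of Kløve and Luo, whose main theorem remains true. We determine the maximum for all $k$, and characterize the codes attaining it when $k\ge 2j-2$. For every length and every odd $j\ge 3$, we also determine the largest number of codewords of weight exactly $j$ in a binary linear code of minimum distance at least 2.

## Upper bounds on $N_j(C)$ and $A_j(C)$ for linear codes $C$

Codes are linear, and binary unless another field is mentioned. An $[n,k,2]$ code has length $n$, dimension $k$ and minimum distance at least 2. Let $A_i(C)$ be the number of codewords of weight $i$, and put
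$$A_C(z)=\sum_i A_i(C)z^i,\qquad N_j(C)=\sum_{i=0}^jA_i(C),\qquad V(k,j)=\sum_{i=0}^j\binom ki .$$
Then $N_j(C)-1$ counts the undetectable errors of weight at most $j$. On the binary symmetric channel, $A_j(C)/\binom nj$ is the probability of undetected error, given that exactly $j\geq1$ symbols are changed.

Let $E_{n,k}$ be the single parity check code of dimension $k$, padded with zeros to length $n$. Kløve and Luo [1] derive their bound on the probability of undetected error for codes of full support from a comparison with this code. Their argument proves the following.

**Theorem 1** ([1, inequality (9)]). *Let $C$ be an $[n,k,2]$ code over $F_q$. If $q\ge3$ or $j$ is even, then $N_j(C)\le N_j(E_{n,k})$.*

In [1] this is also asserted for $q=2$ and odd $j$, where $N_j(E_{n,k})=V(k,j-1)$. In that case it can fail.

For $a,b,c\ge0$, split $a+b+c$ positions into blocks of sizes $a,b,c$. Let $T_{a,b,c}$ consist of the vectors whose weights in the three blocks have the same parity. It has a parity check matrix whose columns are the three non-zero vectors of $F_2^2$, repeated $a$, $b$ and $c$ times. The $[6,4,2]$ code $T_{2,2,2}$ has $N_3=1+3+8=12$, whereas $N_3(E_{6,4})=11$.

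We therefore ask for the true maximum in the remaining case. Let $O_a(z)=\frac12\{(1+z)^a-(1-z)^a\}$. For odd $j$, define
$$t_j(a,b,c)=A_j(T_{a,b,c})=[z^j]\,O_a(z)O_b(z)O_c(z),$$
$$\tau_j(n)=\max_{a+b+c=n}t_j(a,b,c),\qquad \Delta_j(k)=\max_{a+b+c=k-1}\{t_j(a,b,c)-t_{j-2}(a,b,c)\}.$$

**Theorem 2.** *Let $j\ge3$ be odd, $k\ge1$ and $n\ge k+2$. Every binary $[n,k,2]$ code $C$ satisfies*
$$N_j(C)\le V(k,j-1)+\Delta_j(k).\tag{1}$$
*Equality holds for $T_{a+1,b+1,c+1}$, padded with zeros, whenever $(a,b,c)$ attains $\Delta_j(k)$. Further:*

*a) If $k\le2j-3$, then $\Delta_j(k)=0$, and so $E_{n,k}$ attains the bound.*

*b) If $k\ge2j-2$, then $\Delta_j(k)>0$, and the padded codes $T_{a+1,b+1,c+1}$ just described are, up to equivalence, the only codes attaining the bound.*

The length $n=k+1$ is omitted since $E_{k+1,k}$ is then the only code. As $t_1=0$ and $t_3=abc$, the case $j=3$ reads
$$A_2(C)+A_3(C)\le\binom{k+1}2+\Bigl\lfloor\frac{k-1}3\Bigr\rfloor\Bigl\lfloor\frac k3\Bigr\rfloor\Bigl\lfloor\frac{k+1}3\Bigr\rfloor .$$

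The proof uses a companion result, in which the length is fixed and the dimension is free.

**Theorem 3.** *Let $j\ge3$ be odd. Every binary linear code $C$ of length $n$ with no word of weight 1 satisfies $A_j(C)\le\tau_j(n)$. Equality holds for some $T_{a,b,c}$.*

Call a triple *balanced* if its entries differ by at most 1. The best triple need not be balanced: $\Delta_5(8)=5$ is attained by $(5,1,1)$, while $(3,2,2)$ gives $-8$. It is balanced when $j$ is small compared with the size of the code.

**Theorem 4.** *Let $j\ge5$ be odd. Only balanced triples attain $\Delta_j(k)$ when $k\ge400j$, and only balanced triples attain $\tau_j(n)$ when $n\ge400j$. For each fixed odd $j\ge3$,*
$$\lim_{k\to\infty}\frac{\Delta_j(k)}{\binom kj}=\lim_{n\to\infty}\frac{\tau_j(n)}{\binom nj}=\frac{1-3^{1-j}}4 .$$

Thus, for fixed odd $j\geq 3$, the maximum of $N_j(C)$ has order $k^j$, while $N_j(E_{n,k})$ has order only $k^{j-1}$. The constant 400 has not been optimized.

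The case $j=3$ of Theorem 3 follows from the theorem of Bollobás [3] on triple systems in which no triple contains the symmetric difference of two others. For $j\ge5$ the supports of the codewords of weight $j$ need not have the corresponding property. Ahlswede, Aydinian and Khachatrian [4] asked for the largest $A_j(C)$ for a given dimension; see also [5], [6]. That problem has no condition on the minimum distance. Without this condition our two questions are trivial, with answers $V(k,j)$ and $\binom nj$.

## Proof of Theorem 3

Let $C$ have length $n$ and no word of weight 1. Let $H$ be a parity check matrix of $C$ with $r=n-\dim C$ rows. Its columns $\mathbf h_1,\dots,\mathbf h_n$ are non-zero and span $F_2^r$. We call $C$ *saturated* if every non-zero vector of $F_2^r$ is a column.

The first two lemmas delete a position lying in few codewords and duplicate one lying in many, in the manner of Zykov symmetrization [7].

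**Lemma 1.** *Let $j$ be odd.*

*a) If $H$ has at least $s\ge1$ distinct columns, then shortening $C$ in a suitable position gives a code $C'$ of length $n-1$ with*
$$A_j(C)\le A_j(C')+\frac1s\binom n{j-1}.$$

*b) $A_j(C)\le\frac13\binom{n+1}j$.*

*Proof.* Suppose that a codeword of weight $j$ has a 1 in position $i$. Changing this 1 to 0 gives a vector of weight $j-1$ with syndrome $\mathbf h_i$. Positions with distinct columns give disjoint sets of such vectors. This proves a).

If $H$ has at most two distinct columns, they are linearly independent, and all codewords have even weight. Otherwise, a) and induction on $n$ give $A_j(C)\le\frac13\binom nj+\frac13\binom n{j-1}$. This proves b). ∎

**Lemma 2.** *For odd $j\ge3$ and $n\ge1$,*
$$\tau_j(n)\ge\frac29\binom nj,\qquad \tau_j(n+1)\ge\tau_j(n)+\frac29\binom{n-1}{j-1}.$$

*Proof.* Choose $n$ columns independently and uniformly from $F_2^2\setminus\{\mathbf 0\}$. The probability $p_i$ that $i$ given columns sum to zero satisfies $p_0=1$ and $p_{i+1}=(1-p_i)/3$. Hence
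$$p_j=\tfrac14(1-3^{1-j})\ge\tfrac29,\tag{2}$$
which gives the first inequality.

In a code $T_{a,b,c}$ attaining $\tau_j(n)$, some position lies in the support of at least $j\tau_j(n)/n\ge\frac29\binom{n-1}{j-1}$ words of weight $j$. Adding a position to the same block creates at least this many new words of weight $j$. ∎

If $C$ is saturated and $r\ge3$, we fix a 3-dimensional subspace $U\subseteq F_2^r$ and a set $Z$ of seven positions whose columns are the non-zero vectors of $U$. Once the symbols outside $Z$ are given, the completions to a codeword form either the empty set or a coset of the $[7,4]$ Hamming code. The weight distributions of the Hamming code and of each of its other cosets are, respectively,
$$(1,0,0,7,7,0,0,1)\quad\text{and}\quad(0,1,3,4,4,3,1,0).\tag{3}$$

When $m$ and $j$ are given, we write $\beta_i=\binom mi$, which is zero outside $0\le i\le m$, and
$$\langle x_0,x_1,x_2,\dots\rangle=x_0\beta_j+x_1\beta_{j-1}+x_2\beta_{j-2}+\cdots .$$
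Vandermonde's identity and the symmetry and unimodality of the $\beta_i$ will be used without comment.

*Proof of Theorem 3.* We use induction on $n$, the case $n<j$ being trivial.

If a non-zero $\mathbf v\in F_2^r$ is not a column, adjoining the coset with syndrome $\mathbf v$ gives a larger linear code, still with no word of weight 1. So we may assume that $C$ is saturated. If $r=1$, then $A_j(C)=0$. If $r=2$, then $C$ is equivalent to some $T_{a,b,c}$. Let $r\ge3$.

First suppose that $n>6j$. Then
$$\binom{n-2}{j-1}\Big/\binom n{j-1}=\frac{(n-j+1)(n-j)}{n(n-1)}>\frac{25}{36}>\frac9{14}.$$
Lemma 1a) with $s=7$, the induction hypothesis and Lemma 2 give
$$A_j(C)\le\tau_j(n-1)+\frac17\binom n{j-1}<\tau_j(n-1)+\frac29\binom{n-2}{j-1}\le\tau_j(n).$$

Now suppose that $n\le6j$, and put $m=n-7$. By Lemma 1b), at most $\frac13\langle1,1\rangle$ codewords of weight $j$ vanish on $Z$. By (3), there are at most $\langle0,1,3,7,7,3,1,1\rangle$ others. Hence
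$$3A_j(C)\le\langle1,4,9,21,21,9,3,3\rangle.\tag{4}$$

If $m\ge2j-12$, we combine (4) with $9\tau_j(n)\ge2\binom{m+7}j$ and get
$$9\{\tau_j(n)-A_j(C)\}\ge\langle-1,2,15,7,7,15,5,-7\rangle.$$
Since $m\le6j-7$, we have $\beta_j\le5\beta_{j-1}$ and $\beta_{j-1}\le5\beta_{j-2}$, so $\beta_j\le2\beta_{j-1}+15\beta_{j-2}$. Since $j-6\le m/2$, we also have $\beta_{j-7}\le\beta_{j-5}$. The right side is therefore non-negative.

If $m<2j-12$, we combine (4) with $\tau_j(n)\ge t_j(n-2,1,1)=\binom{m+5}{j-2}$ and get
$$3\{\tau_j(n)-A_j(C)\}\ge\langle-1,-4,-6,-6,9,21,12\rangle.$$
Here $\beta_j\le\beta_{j-1}\le\dots\le\beta_{j-6}$, so the right side is again non-negative. ∎

## Proof of Theorem 2

Throughout this section $j\ge3$ is odd. Put $u=1+z$ and $v=1-z$. Let
$$K^{(N)}(x)=[z^j]\,u^{N-x}v^x$$
be the Krawtchouk polynomial of degree $j$ for length $N$; see [8, Ch. 5]. Replacing $z$ by $-z$ shows that $K^{(N)}(N-x)=-K^{(N)}(x)$.

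**Lemma 3.** *In the following sums, $x$ runs through the three entries $a,b,c$. If $a+b+c=n$, then*
$$4t_j(a,b,c)=K^{(n)}(0)-\sum_xK^{(n)}(x).\tag{5}$$
*If $a+b+c=k-1$, then*
$$4\{t_j(a,b,c)-t_{j-2}(a,b,c)\}=K^{(k+1)}(1)-\sum_xK^{(k+1)}(x+1),\tag{6}$$
*and $T=T_{a+1,b+1,c+1}$ is a $[k+2,k,2]$ code with*
$$N_j(T)=V(k,j-1)+t_j(a,b,c)-t_{j-2}(a,b,c).\tag{7}$$

*Proof.* With $s=a+b+c$, we have
$$8O_aO_bO_c=u^s-v^s-\sum_x(u^{s-x}v^x-u^xv^{s-x}).$$
Taking the coefficient of $z^j$ gives (5). Multiplying first by $uv=1-z^2$ gives (6).

By the MacWilliams identity, $4A_T(z)=u^{k+2}+\sum_xu^{x+1}v^{k+1-x}$. Since $N_j(T)=[z^j]\,A_T(z)/v$, it follows that
$$4N_j(T)=V(k+2,j)-\sum_xK^{(k+1)}(x+1).$$
Finally,
$$V(k+2,j)=4V(k,j-1)+\binom kj-\binom k{j-1}=4V(k,j-1)+K^{(k+1)}(1),$$
and (7) follows from (6). ∎

**Lemma 4.** *$\Delta_j(k)=0$ for $1\le k\le2j-3$, and $\Delta_j(k)>0$ for $k\ge2j-2$.*

*Proof.* The triple $(k-1,0,0)$ shows that $\Delta_j(k)\ge0$. For $k\ge2j-2$, the triple $(k-3,1,1)$ gives
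$$\Delta_j(k)\ge\binom{k-3}{j-2}-\binom{k-3}{j-4}>0.$$

For the other range we use the standard multiplication rule for symmetric unimodal polynomials. Let $g_s=z^{-s}+z^{-s+2}+\dots+z^s$ for integers $s\ge0$. Say that a polynomial has *centre* $\mu\in\mathbb Z$ if it is a non-negative combination of the $z^\mu g_s$. Since
$$g_sg_t=g_{|s-t|}+g_{|s-t|+2}+\dots+g_{s+t},$$
centres add under multiplication. If $f$ has centre $\mu\le j-1$, then $[z^j]f\le[z^{j-2}]f$, because this holds for each $z^\mu g_s$.

For even $a$, both $O_a$ and $u^a-O_a$ have centre $a/2$. For odd $a$,
$$O_a=O_{a-1}+z(u^{a-1}-O_{a-1}),$$
and the two terms have centres $(a-1)/2$ and $(a+1)/2$.

Hence, if $a+b+c=k-1$, then $O_aO_bO_c$ is a sum of polynomials with centres at most $(k+2)/2$. For $k\le2j-3$ these centres, being integers, are at most $j-1$. Therefore $t_j(a,b,c)\le t_{j-2}(a,b,c)$. ∎

The next lemma reduces the problem to saturated codes without changing the dimension.

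**Lemma 5.** *Let $C$ be an $[n,k,2]$ code that is not saturated. There are two positions such that replacing their two symbols by their sum maps $C$ bijectively onto an $[n-1,k,2]$ code $C'$. This map increases no weight, and so $N_j(C)\le N_j(C')$.*

*Proof.* The columns together with $\mathbf 0$ form a proper spanning subset of $F_2^r$, so this set is not closed under addition. Choose $s,t$ such that $\mathbf h_s+\mathbf h_t$ is neither zero nor a column, and merge positions $s$ and $t$.

Write $\mathbf e_i$ for the unit vectors. The only non-zero vector mapped to zero is $\mathbf e_s+\mathbf e_t$. The vectors mapped to weight 1 are the unit vectors and the vectors $\mathbf e_s+\mathbf e_t+\mathbf e_i$ with $i\ne s,t$. None of these lies in $C$. ∎

**Lemma 6.** *A saturated $[n,k,2]$ code $C$ with $r=n-k\ge3$ satisfies (1). The inequality is strict if $k\ge2j-2$.*

*Proof.* Take $U$ and $Z$ as before. Choose a set $Y$ of $r-3$ positions whose columns give a basis of $F_2^r/U$. Let $R$ be the set of the remaining $m=k-4$ positions. The symbols of a codeword on $R$ determine its symbols on $Y$.

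Let $\alpha$ be the number of codewords of weight $j$ with support in $R$. Then $\alpha\le\beta_j$, and $\alpha\le\tau_j(m)$ by Theorem 3.

Fix the symbols on $R$, and suppose that they have weight $j-i$. For $i=1,2,3,\dots$, the partial sums of (3) show that at most $1,4,8,15,15,16,16,\dots$ codewords of weight at most $j$ have these symbols. The case $i=0$ contributes $\alpha$ in total. Thus
$$N_j(C)\le\alpha+\langle0,1,4,8,15,15,16,16,\dots\rangle .$$
On the other hand, since $k=m+4$,
$$V(k,j-1)=\langle0,1,5,11,15,16,16,16,\dots\rangle .$$
Subtracting, we get
$$N_j(C)-V(k,j-1)\le\alpha-\langle0,0,1,3,0,1\rangle.\tag{8}$$

If $m\le2j-2$, then $\alpha\le\beta_j\le\beta_{j-2}$. Hence $N_j(C)\le V(k,j-1)$, and both claims follow from Lemma 4.

Let $m\ge2j-1$. Choose a triple with sum $k-1=m+3$ attaining $\tau_j(m+3)$. By Lemma 2,
$$t_j(a,b,c)\ge\tau_j(m)+\frac29\binom{m+1}{j-1}\ge\alpha+\frac29\langle0,1,1\rangle .$$
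By Lemma 1b),
$$t_{j-2}(a,b,c)\le\frac13\binom{m+4}{j-2}=\frac13\langle0,0,1,4,6,4,1\rangle .$$
Together with (8), these give
$$9\{V(k,j-1)+\Delta_j(k)-N_j(C)\}\ge\langle0,2,8,15,-18,-3,-3\rangle .$$
Since $\beta_{j-1}\ge\beta_{j-2}\ge\dots\ge\beta_{j-6}$, the right side is at least $(25-24)\beta_{j-3}>0$. ∎

One more fact is needed for the case of equality.

**Lemma 7.** *If $a,b,c\ge1$ and $a+b+c\ge2j-1$, then $T_{a,b,c}$ is spanned by its words of weight $j$.*

*Proof.* Consider any block of size at least 2, say the first. Such a block exists since $2j-1\ge5$. The largest odd integers not exceeding $a-1$, $b$ and $c$ have sum at least $\max(3,2j-5)\ge j$. Lowering them in steps of 2, we find positive odd integers $w_1\le a-1$, $w_2\le b$, $w_3\le c$ with sum $j$.

It follows that, for any two positions of this block, there are two codewords of weight $j$ differing in exactly these positions. So the span contains every vector that has even weight in all three blocks. It also contains a codeword of odd weight, and hence it is the whole code. ∎

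*Proof of Theorem 2.* The stated codes give equality by (7), and the sign of $\Delta_j(k)$ is given by Lemma 4.

By repeated use of Lemma 5, it suffices to prove (1) for saturated codes of dimension $k$. For $r=1$ the code is $E_{k+1,k}$, and $N_j=V(k,j-1)$. For $r=2$ we apply (7), and for $r\ge3$ we apply Lemma 6. This proves (1).

Now let $k\ge2j-2$, and let $C$ attain the bound. We prove the characterization by induction on the length. If $C$ is saturated, Lemmas 4 and 6 exclude $r=1$ and $r\ge3$. So $r=2$, and (7) gives the result.

Otherwise, the code $C'$ of Lemma 5 also attains the bound. By induction it is equivalent to a padded code $T_{a+1,b+1,c+1}$ with $(a,b,c)$ attaining $\Delta_j(k)$. Here $a,b,c\ge1$, because $\Delta_j(k)>0$.

Let $i$ be the merged position. There is a linear form $\varphi$ on $C'$ such that $C$ is obtained by replacing $x_i$, in each $\mathbf x\in C'$, by the pair
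$$(\varphi(\mathbf x),\ \varphi(\mathbf x)+x_i).$$
The weight grows by 2 if $x_i=0$ and $\varphi(\mathbf x)=1$, and is unchanged otherwise. Since $N_j(C)=N_j(C')$, the form $\varphi$ vanishes on all words of weight $j$ in $C_0=\{\mathbf x\in C':x_i=0\}$.

Apart from zero positions, $C_0$ is a code $T_{a',b',c'}$ with non-empty blocks and length at least $k+1\ge2j-1$. By Lemma 7, $\varphi$ vanishes on $C_0$. Hence $\varphi$ is either zero or the form $\mathbf x\mapsto x_i$. In both cases $C$ is $C'$ with one more zero position. ∎

## Proof of Theorem 4

Let $j\ge5$ be odd, $N\ge400j$ and $\varepsilon\in\{0,1\}$. Consider integers $x_1,x_2,x_3\ge\varepsilon$ with sum $N+\varepsilon$. By (5) with $N=n$ and (6) with $N=k+1$, it suffices for the first assertion to show that only balanced triples minimize $\sum_iK^{(N)}(x_i)$.

By the three-term recurrence for Krawtchouk polynomials [8, Ch. 5], the polynomial $j!\,K^{(N)}(N/2-y)$ equals $\det(2yI-J)$. Here $J$ is the symmetric tridiagonal $j\times j$ matrix with zero diagonal and off-diagonal entries $\sqrt{i(N-i+1)}$, $1\le i<j$. Its eigenvalues are real and have absolute value at most $2\sqrt{jN}\le N/10$. Hence the odd polynomial $K^{(N)}(N/2-y)$ is a positive multiple of
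$$P(y)=y\prod_{i=1}^{(j-1)/2}(y^2-\xi_i^2),\qquad 0\le\xi_i\le\xi:=N/20.$$
On $[\xi,\infty)$ the function $P$ is non-negative, increasing and strictly convex, and $P(y)/y^j$ is non-decreasing. On $[-\xi,\xi]$ we have $|P|\le\xi^j$.

Put $y_i=N/2-x_i$, ordered so that $y_1\ge y_2\ge y_3$. Then
$$y_1+y_2+y_3=N/2-\varepsilon,\qquad y_2+y_3=x_1-\varepsilon\ge0.$$
Let $\eta=0.17N$. Since $N\ge2000$, a balanced triple has all $y_i$ in $[\xi,\eta]$, and so $\sum_iP(y_i)\le3P(\eta)$. By strict convexity, an unbalanced triple with $y_3\ge\xi$ is not minimal.

Suppose that $y_3<\xi$. Then $y_1\ge(N/2-1-\xi)/2\ge1.3\eta$, so
$$P(y_1)\ge1.3^5P(\eta)>3.7P(\eta).$$
Also $P(y_2)+P(y_3)\ge-2\xi^j$. This is clear if $y_3\ge-\xi$. If $y_3<-\xi$, then $y_2\ge-y_3>\xi$, and the sum is non-negative. Finally, $\eta>3\xi$ gives $P(\eta)\ge3\xi^j$. Hence $\sum_iP(y_i)>3P(\eta)$, and the triple is not minimal. This proves the first assertion.

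For $j=3$, balanced triples are optimal because $t_3=abc$ and $t_1=0$. Now fix an odd $j\ge3$ and let the length of a balanced code $T_{a,b,c}$ tend to infinity. The joint distribution of the columns in $j$ random distinct positions tends to that of $j$ independent uniform non-zero vectors of $F_2^2$. Thus $t_j(a,b,c)/\binom{a+b+c}j$ tends to the number $p_j$ in (2). Since $t_{j-2}(a,b,c)\le\binom{a+b+c}{j-2}$, both limits follow. ∎

## On the earlier bound for codes of full support

All our references to the argument of Kløve and Luo concern the note [1]. We have not been able to consult their longer paper [2] on the same subject.

That argument uses a generator matrix $[I_k|Q]$. For $q=2$ and odd $j$, it offsets each information vector $\mathbf x$ of weight $j$ with $\mathbf xQ=\mathbf 0$ by one of weight $j-1$ whose codeword has weight above $j$. However, different vectors $\mathbf x$ may need the same offset. For $T_{2,2,2}$ we can take the rows of $Q$ to be $10,01,11,11$. Both $1110$ and $1101$ must then be offset, and only $1100$ is available.

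Theorem 2 shows that this step cannot be repaired for $k\ge2j-2$. The main theorem of [1] is nevertheless true. For $q=2$ it is equivalent to the inequality
$$A_C(z)\le(1+z)^{k-1}(1+z^{n-k+1}),\qquad 0\le z\le1,\tag{9}$$
for $[n,k]$ codes of full support, together with the case of equality. We include a proof that avoids partial sums.

We may assume that $r=n-k\ge1$. Let $C$ be generated by $[I_k|Q]$. Full support means that the columns $\mathbf q_1,\dots,\mathbf q_r$ of $Q$ are non-zero. Write $w$ for the Hamming weight, and read $\mathbf x\cdot\mathbf q_i$ as an integer in $\{0,1\}$. The inequality of arithmetic and geometric means gives
$$A_C(z)=\sum_{\mathbf x}z^{w(\mathbf x)}\prod_{i=1}^rz^{\mathbf x\cdot\mathbf q_i}\le\frac1r\sum_{i=1}^r\sum_{\mathbf x}z^{w(\mathbf x)+r(\mathbf x\cdot\mathbf q_i)}.$$
The last inner sum equals
$$\frac{(1+z)^k}2\left\{1+z^r+(1-z^r)\Bigl(\frac{1-z}{1+z}\Bigr)^{w(\mathbf q_i)}\right\}.$$
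This is largest when $w(\mathbf q_i)=1$, and it then equals the right side of (9). For $0<z<1$, equality throughout holds if and only if all the $\mathbf q_i$ are the same unit vector. This is the extremal code found in [1].
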